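# A four-thirds law for the size of a smooth projected density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smooth projected density estimation replaces a pilot estimate, typically a histogram, by its least-squares projection on a class of Gaussian location mixtures. We determine the size of this projection in one dimension, for the population criterion, as the component variance $q$ tends to zero. We assume that the histogram is positive on an interval, that the component means are confined to that interval, and that the weight in the criterion is a positive constant on each bin and zero elsewhere. If adjacent bins $I_1,\dots,I_m$ have different heights, the projection has

$$\Big\{\frac{3}{8\pi}\Big(\frac{3\pi}{4}\Big)^{1/3}+o(1)\Big\}\sum_{k=1}^m|I_k|^{4/3}\,q^{-2/3}$$

components, and all but at most $m$ of them produce a mode. We also find the asymptotic spacings and weights of the components away from the edges and midpoints of the bins. The exact projection is thus polynomially larger than the mixtures needed to approximate it accurately. The result proves, for least squares, a scaling law that has been predicted on numerical and formal grounds for the amplitude-constrained Gaussian channel.

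## 1 Introduction

A density estimate that is to be stored and evaluated many times should have a short description. Battey and Liu (2014) obtain one by computing a nonparametric pilot estimate and projecting it, in least squares, on a class of mixtures. Their leading example projects a histogram on the location mixtures of Gaussians with common variance $q$.

Two observations in that paper bear on what the projection achieves. By their Lemma 4.1 and Corollary 4.2, a criterion based on $n$ design points has a minimiser with at most $n+1$ components. In their §6.1 they note that shape constraints obeyed by the pilot may be lost. One might hope that both statements are pessimistic. A Gaussian mixture with bounded means can be approximated to polynomial accuracy with $O(q^{-1/2}\sqrt{\log(1/q)})$ components, and in related problems exact optimisers are much sparser than Carathéodory's theorem suggests.

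This paper finds how far the two statements can be improved for univariate histograms with no empty bins. At population level, a bin of length $|I|$ receives asymptotically $0.1588\ldots\times(|I|/\sqrt q)^{4/3}$ components. For fixed $q$, the empirical projection has at least as many components as the population one once $n$ is large. The number of modes obeys the same asymptotics, even when the density being projected is uniform. Table 1 places the result among the closest earlier ones.

**Table 1:** Number of components when the means lie in a fixed interval and $q\to0$.

| Problem | Number of components |
|---|---|
| Approximation to polynomial accuracy | $O(q^{-1/2}\sqrt{\log(1/q)})$ |
| Exact maximiser of mutual information | between orders $q^{-1/2}\sqrt{\log(1/q)}$ and $q^{-1}$; order $q^{-2/3}$ predicted |
| Exact least-squares projection (Theorem 4.1) | an explicit constant times $q^{-2/3}$, asymptotically |

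We review earlier work in §2, set up the problem in §3, and state the results in §4. Their scope is discussed in §5. The longer proofs occupy §6 and §7.

## 2 Background

### 2.1 Sparsity through convexity and analyticity

Bounds of the form $n+1$ come from Carathéodory's theorem, as in Lindsay (1983). Sharper bounds use the fact that the atoms of an optimal mixing law are zeros of an entire function. Polyanskiy and Wu (2020) showed in this way that the univariate Gaussian nonparametric maximum likelihood estimator has $O(\log n)$ atoms for subgaussian data. For data in a fixed interval their bound is $O(1/q)$. Kashyap and Krishnapur (2020) showed that a mixture with bounded means can have order $1/q$ modes.

### 2.2 Sparsity through approximation

Zhang (2009) and Ma et al. (2024) approximate a given mixture by a finite one through local moment matching, and the latter authors prove matching lower bounds. The first row of Table 1 comes from this work. Such results do not determine the size of an exact optimiser, which depends on how accurately it fits its target in the interior of the domain.

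### 2.3 The exponent four-thirds

The input law on $[-A,A]$ that achieves the capacity of the unit-variance Gaussian channel is discrete (Smith, 1971). Here $A$ corresponds to $q^{-1/2}$. Mattingly et al. (2018) observed numerically that it has about $A^{4/3}$ atoms. Abbott and Machta (2019) supported this by a formal calculation with a slowly modulated comb of atoms, and our proof is guided by that picture.

The best rigorous bounds known to us are $O(A^2)$ (Dytso et al., 2020) and $\Omega(A\sqrt{\log A})$ (Wang et al., 2025); see Barletta and Dytso (2026) for approximate optimisers. We know of no earlier proof of the exponent for an exact Gaussian mixture optimiser.

### 2.4 Tools

We use several classical devices: Appell's transformation of the heat equation, the explicit evolution under a linear potential (Avron and Herbst, 1977), logarithmic convexity of weighted norms (compare Escauriaza et al., 2008), and extremal arguments of Fejér type.

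We also need Sturm's theorem. Let $\mathcal N(v;J)$ be the largest number of points of an interval $J$ at which $v<0$ and which are separated from one another by points at which $v>0$. Write $\phi_t$ for the $N(0,t)$ density. The maximum principle gives the following (see Matano, 1982; Angenent, 1988).

**(S)** *Let $v_t=\phi_t*v_0$, with $v_0$ bounded and piecewise continuous. Let $J_t$, $0\le t\le t_1$, be intervals whose endpoints are infinite or move continuously. If $v$ is continuous and positive at the finite endpoints for all $t$, then $\mathcal N(v_{t_1};J_{t_1})\le\mathcal N(v_0;J_0)$.*

A related fact is that a univariate Gaussian location mixture has no more modes than components (Silverman, 1981).

## 3 Methodology

### 3.1 Notation

Let $\mathcal M=[-M,M]$ and let $\mathcal G$ be the set of probability measures on $\mathcal M$. The following is assumed throughout.

**Condition H.** *The interval $\mathcal M$ is divided into bins $I_1,\dots,I_m$. The probability densities $g$ and $p$ vanish outside $\mathcal M$ and are positive constants on each bin. Adjacent bins carry different values of $g$.*

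We study

$$G_q=\arg\min_{G\in\mathcal G}\int(g-\phi_q*G)^2\,p .\tag{3.1}$$

In the notation of Battey and Liu, $p=g=f_0$ gives the projection $f_0^*$ of the true density. Uniform $p$ gives the projection of a histogram pilot under their uniform design on $\mathcal M$.

Constants $C$ do not depend on $q$. Norms $\|\cdot\|$ are in $L_2(\mathbb R)$, and $\hat v(\xi)=\int e^{-i\xi x}v(x)\,dx$. We pass to subsequences without comment.

### 3.2 General framework

In the proofs, lengths are measured in units of $\sqrt q$ while $g$ and $p$ keep their heights. Thus $G$ has mass $q^{-1/2}$, and the fitted function is $f=\phi_1*G$.

**Lemma 3.1.** *The minimiser in (3.1) is unique and finitely supported. In the scaled units there is a $\lambda$ such that, with $r=p(f-g)+\lambda$,*

$$D:=\phi_1*r\ge0\ \text{ on }\mathcal M,\qquad D=0\ \text{ on }\operatorname{supp}G.\tag{3.2}$$

*Moreover $\int p(f-g)^2\le C$, $\lambda^2\le C\sqrt q$, and $G([x,x+1])\le C$ for all $x$.*

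*Proof.* Existence follows from compactness. Strict convexity determines $f$ on $\mathcal M$, hence everywhere by analyticity, and so determines $G$. The first-order condition is (3.2). The entire function $D$ is not zero, since $f$ cannot be constant on a bin, so the support is finite.

Comparison with $G=g\,dx$ bounds the criterion by $C$. Integrating $D$ against $G$ gives $\lambda q^{-1/2}=\int p(g-f)f=O(q^{-1/4})$. Finally, (3.2) bounds $\phi_1*(pf)$ at every atom, and this bounds the mass within distance one of that atom. $\square$

Fix a bin and translate it to $(0,L)$. Let $d(x)$ be the distance from $x$ to the complement of the bin. With $g$ and $p$ denoting their values on the bin, put

$$c=g-\lambda/p,\qquad \nu=G-c\,dx,\qquad u_t=\phi_t*\nu .$$

Then $c\to g>0$, and $r=pu_1$ on the bin. Since $r$ and $u_1$ are bounded,

$$|p^{-1}\phi_{t-1}*r-u_t|\le Ce^{-d^2/2},\qquad 1\le t\le2.\tag{3.3}$$

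At $t=2$ the same holds for the first derivative, and for higher derivatives up to powers of $1+d$. Hence

$$u_2\ge-Ce^{-d^2/2}\ \text{ on }\mathbb R,\qquad |u_2|+|u_2'|\le Ce^{-d^2/2}\ \text{ on }\operatorname{supp}G.\tag{3.4}$$

We also have $|u_2(x+iy)|\le Ce^{y^2/4}$. Multiplying $g$, $G$ and $\lambda$ by a fixed constant, we may suppose that $|u_2|\le1$ on $\mathbb R$. Define

$$\Phi=-\log|u_2|,\qquad \Psi=\frac{2}{3\pi}\Phi^{3/2}.$$

For $\eta(x)=e^{bx-\beta x^2/2}$, completing the square gives Appell's identity

$$\phi_t*(\eta\nu)(x)=(\phi_t*\eta)(x)\;u_{t/(1+\beta t)}\Big(\frac{x+bt}{1+\beta t}\Big).\tag{3.5}$$

With $\kappa=(1-2\beta)^{-1}$ and $T=2\kappa$, this reads

$$\phi_T*(\eta\nu)(\kappa x-bT)=\kappa^{-1/2}e^{-\kappa b^2}\eta(x)^\kappa u_2(x).\tag{3.6}$$

### 3.3 Concrete example

The following heuristic explains the constant; it is not used in the proofs. Suppose that $G$ is locally a comb with slowly varying spacing $2\pi/\omega(x)$. Then $u_t$ is a ripple of amplitude $e^{-t\omega^2/2}$, so $\Phi\approx\omega^2$.

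Under the heat flow, crests drift towards smaller amplitude at speed $t\Phi'/2$. They start at the atoms, whereas (3.2) requires troughs at the atoms at time 2. The total drift $\Phi'$ must therefore be an odd multiple of $\pi/\omega$, which says that $\Psi'$ is an odd integer. Sturm's theorem will select the values $\pm1$. This gives $\Psi\approx d$ and $\omega\approx(3\pi d/2)^{1/3}$.

## 4 Theoretical results

In this section lengths are in the original units. Write $G_q=\sum_{s=1}^{S_q}\pi_s\delta_{\mu_s}$, with $\pi_s>0$ and $\mu_1<\dots<\mu_{S_q}$. Let $\delta(y)$ be the distance from $y$ to the nearest bin edge.

**Theorem 4.1.** *Under Condition H, as $q\to0$,*

$$q^{2/3}S_q\longrightarrow\frac{3}{8\pi}\Big(\frac{3\pi}{4}\Big)^{1/3}\sum_{k=1}^m|I_k|^{4/3}.\tag{4.1}$$

*Uniformly over atoms in any compact set that contains no edge or midpoint of a bin,*

$$\mu_{s+1}-\mu_s\sim\Big(\frac{16\pi^2q^2}{3\,\delta(\mu_s)}\Big)^{1/3},\qquad \pi_s\sim g(\mu_s)(\mu_{s+1}-\mu_s).\tag{4.2}$$

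The proof is in §7. The next result shows that the components remain visible in the shape of the density.

**Proposition 4.2.** *Under Condition H, for every $q>0$ the projection $\phi_q*G_q$ has between $S_q-m$ and $S_q$ modes.*

*Proof.* Only the lower bound needs proof. For small $\epsilon>0$, (3.2) gives $\mathcal N(D-\epsilon;\mathbb R)\ge S_q$. By (S), $\mathcal N(r-\epsilon;\mathbb R)\ge S_q$.

If $f$ has $j$ modes, they cut the line into $j+1$ pieces. Since $f$ increases to the left of $\mathcal M$ and decreases to its right, the set $\{r<\epsilon\}$ meets each piece in at most one interval, plus one for each interior bin edge in that piece. Thus $S_q\le j+1+(m-1)$. $\square$

**Corollary 4.3.** *Assume Condition H and fix $q$. Let $Y_1,Y_2,\dots$ be independent with density $p$, and let $g_n\to g$ uniformly on $\mathcal M$ almost surely. Then almost surely, for all large $n$, every minimiser over $\mathcal G$ of*

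$$\sum_{i=1}^n\{g_n(Y_i)-\phi_q*G(Y_i)\}^2$$

*has at least $S_q$ support points, and its mixture density has at least $S_q-m$ modes.*

*Proof.* The mixture class is compact in the uniform norm, so the normalised criterion converges uniformly to that of (3.1). By uniqueness, the minimisers converge weakly to $G_q$ and their densities converge uniformly. Each atom and each strict local maximum of the limit then persists. $\square$

The corollary covers the smooth projection estimator whose pilot is the sample histogram on $I_1,\dots,I_m$, when $f_0=p=g$.

## 5 Discussion

### 5.1 Succinctness

By Corollary 4.3, any bound that replaces $n+1$ for all sample sizes must be at least $S_q$, which has order $q^{-2/3}$. A class with $S$ components attains the minimum in (3.1) precisely when $S\ge S_q$.

By Theorem 3 of Ma et al. (2024), however, $O(q^{-1/2}\sqrt{\log(1/q)})$ components reproduce the projection to within any fixed power of $q$. Exact minimisation therefore costs an extra factor of order at least $q^{-1/6}/\sqrt{\log(1/q)}$. This supports the advice of Battey and Liu to restrict $S$ in advance.

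### 5.2 Structural constraints

The uniform density is log-concave, yet its projection has order $q^{-2/3}$ modes. These modes are shallow. Equation (6.10) below shows that, in the region covered by (4.2), the ripple has amplitude

$$\exp\{-(\tfrac12+o(1))(3\pi\delta/2)^{2/3}q^{-1/3}\}.$$

### 5.3 Scope

The results are univariate, and Corollary 4.3 gives no rate in $n$. We do not prove the four-thirds law for channel capacity, whose optimality condition is nonlinear in $f$.

## 6 Appendix A: further propositions

Statements in this section concern sequences of configurations. The first also applies when the bin is a half-line, since it uses only (3.4), the local bound on $G$, and bounds on $c$ and $1/c$.

**Proposition 6.1.** *Let $\omega\to\infty$, $a=O(1)$ and $\omega^{-3}\le\beta=o(\omega^{-2})$. Suppose that $\Phi(x_0)=\omega^2$ and that*

$$\ell(x)=\omega^2+a(x-x_0)-\beta(x-x_0)^2/4$$

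*satisfies $\ell\le\Phi$ and $\ell\le C(1+d)$ on $\mathbb R$. Then:*

*(i) $a^2=O(\beta\omega^2)$;*

*(ii) if $a=O(\omega^{-\theta})$ and $\beta=\omega^{-2-\theta}$ for a fixed $\theta\in(0,1/2]$, then $\cos(a\omega)\to-1$.*

*Proof.* Take $x_0=0$, $b=a/2$ and $\Delta=\beta^{-1/2}\log\omega$. Call a quantity negligible if it is $O(\omega^{-j})$ for every $j$. In the notation of (3.6), set

$$s=\frac{2\kappa}{1+\kappa^2},\quad U=e^{\omega^2/2}\phi_s*(\eta\nu),\quad V=e^{\omega^2}\phi_T*(\eta\nu),\quad \mathsf Ax=\kappa x-bT.$$

**A bilinear identity.** For an affine map $\mathsf S$ of slope $k\in\{\kappa,1,\kappa^{-1}\}$, Gaussian convolution gives

$$\mathcal B(\mathsf S):=\int V(\mathsf Sx)\eta(x)\,d\nu(x)=\int U(z)(\phi_\tau*U)(\mathsf Sz)\,dz.\tag{6.1}$$

Here $\tau=T-s(1+k^2)$ lies in $[0,C\beta]$ and vanishes for $k=\kappa$. Put $\mathfrak m(\mathsf S)=c\int V(\mathsf Sx)\eta(x)\,dx$ and $\mathfrak m=\mathfrak m(\mathsf A)$.

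By (3.6), $V(\mathsf Ax)\eta(x)$ is $u_2(x)$ times a positive factor that is at most $Ce^{\ell(x)-\beta x^2/2}$. The region $|x|>\Delta$ is therefore negligible, and on its complement $d\ge\omega^2/C$. So (3.4) gives, up to negligible terms,

$$\mathcal B(\mathsf S)\ge-\mathfrak m(\mathsf S),\qquad \mathcal B(\mathsf A)=-\mathfrak m,\qquad \int U(z)U'(\mathsf Az)\,dz=O(\mathfrak m).\tag{6.2}$$

For the last relation, the integral equals $\int V'(\mathsf Ax)\eta\,d\nu$. Its $G$ part is negligible, and its Lebesgue part is integrated by parts.

On $[-1,1]$ we have $|u_2|\le Ce^{-\omega^2}$, and $u_2$ is bounded on the unit disc. The two-constants theorem gives $|u_2(z)|\le Ce^{-\omega^2}$ for $|z|\le\omega^{-2}$. Since $u_2(0)=e^{-\omega^2}$, Cauchy's estimate shows that $\mathfrak m\ge\omega^{-C}$. By (6.1) and (6.2), also $\|U\|\ge\omega^{-C}$.

**The frequency of $U$.** For $|\alpha-b|\le C\sqrt\beta$ let

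$$Z_t(x)=e^{t\omega^2/2+\alpha tx+\alpha^2t^3/6}\;\phi_t*(e^{-\beta(\cdot)^2/2}\nu)(x+\alpha t^2/2).$$

These are Schwartz functions satisfying $\partial_tZ=HZ$, where $H=\frac12(\partial^2+\omega^2)+\alpha x$ is symmetric. The $2j$th derivative of $\|Z_t\|^2$ is thus $4^j\|H^jZ_t\|^2\ge0$.

We have $\|Z_t\|\le\omega^C$ at $t=\omega^{-2}$ by the local bound on $G$, and at $t=T$ by (3.6) and $\ell\le\Phi$. Convexity extends the bound to the times between. Taylor's formula at $s$, with increments $\pm\frac12$, then gives $\|H^jZ_s\|^2\le\omega^C(2j)!$. Since $\|H^jZ_s\|$ is log-convex in $j$, the choice $j\approx\log\omega$ yields

$$\|HZ_s\|\le C(\log\omega)\|Z_s\|\quad\text{whenever }\|Z_s\|\ge\omega^{-C}.$$

Up to a bounded translation and a factor of order one, $Z_s$ equals $U$ when $\alpha=b/s$, and equals $e^{\pm\sqrt\beta x}U$ when $\alpha=(b\pm\sqrt\beta)/s$. Jensen's inequality now gives $\|x^jU\|\le C\Delta^j\|U\|$ for $j=1,2$. It follows that

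$$\|U''+\omega^2U\|\le C(\log\omega+|a|\Delta)\|U\|=o(\omega^2)\|U\|,\qquad \|xU'\|\le C\omega\Delta\|U\|.$$

By variation of constants, for every real $e$,

$$\|U(\cdot-e)-U\cos\omega e+\omega^{-1}U'\sin\omega e\|\le C|e|\,\omega^{-1}(\log\omega+|a|\Delta)\|U\|.\tag{6.3}$$

**Part (i).** For $\mathsf Sx=x+\pi/\omega$, (6.1) and (6.3) give $\mathcal B(\mathsf S)=-(1+o(1))\|U\|^2$. A change of variables gives $\mathfrak m(\mathsf S)\le C\mathfrak m$. Hence $\|U\|^2\le C\mathfrak m$, and (6.1) gives

$$\mathcal B(\mathsf A^{-1})=\kappa\mathcal B(\mathsf A)+O(\beta\|U\|\|U''\|)=-\kappa\mathfrak m+O(\beta\omega^2\mathfrak m).$$

We may assume $|b|\ge2\beta\Delta$, as otherwise (i) is immediate. Then

$$\eta(\mathsf A^2x)/\eta(x)\le e^{-4(b-\beta x)^2}\le e^{-b^2}\qquad(|x|\le\Delta).$$

So, up to a negligible term,

$$\mathfrak m(\mathsf A^{-1})=c\kappa^2\int V(\mathsf Ax)\eta(\mathsf A^2x)\,dx\le\kappa^2e^{-b^2}\mathfrak m.$$

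The first relation in (6.2) now gives $1-e^{-b^2}=O(\beta\omega^2)$, which is (i).

**Part (ii).** Here $\beta\omega\Delta\to0$, so $U(\mathsf A\,\cdot)=U(\cdot-bT)+o(\|U\|)$. The right side of (6.3) is $o(\|U\|)$ at $e=bT=\kappa a$. The last two relations in (6.2), with an integration by parts in the last, become

$$-\mathfrak m=(\cos a\omega+o(1))\|U\|^2,\qquad \omega(\sin a\omega+o(1))\|U\|^2=O(\mathfrak m).$$

Thus $\sin a\omega\to0$ and $\cos a\omega\le o(1)$. $\square$

Call a sequence $x_0$ a *contact of slope $K$* if $\omega^2:=\Phi(x_0)\to\infty$ and, for some fixed $\theta\in(0,1/2]$, we have $|K|\le\omega^{1-\theta}$, $d(x_0)\ge\omega^{2+\theta}$ and

$$\Psi(x_0+x)\ge\Psi(x_0)+Kx-Cx^2/\omega^3\qquad(|x|\le\omega^{2+\theta}).$$

**Corollary 6.2.** *Along a contact, the distance from $K$ to the odd integers tends to zero.*

*Proof.* Take $a=\pi K/\omega$ and $\beta=\omega^{-2-\theta}$. For $|x-x_0|\le\omega^{2+\theta}/2$, the inequality $(1+y)_+^{2/3}\ge1+2y/3-y^2$ gives $\ell\le\Phi$, and also $\ell\le C\omega^2\le d$. Elsewhere $\ell<0$. Apply Proposition 6.1(ii). $\square$

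The next proposition excludes very fast decay at an edge. As $q\to0$, the measures $G$ converge vaguely along a subsequence, and the functions $u_t$ converge locally uniformly on $\mathbb C$. The limit satisfies (3.4) with $d(x)=x_+$.

**Proposition 6.3.** *For every such limit there is a $\gamma<1$ with $\liminf_{x\to\infty}\Phi(x)/x^\gamma=0$.*

*Proof.* In the limit $c=g$. To the left of the edge, either $G$ vanishes or $f$ differs from another constant by a square-integrable function. Hence $u_2\not\equiv0$.

Suppose first that $\Phi(x)/x\to\infty$. Apply (3.5) at a time $t>2$, use the symmetry of convolution, and let $\beta\downarrow0$ and then $t\downarrow2$. For $a\ge1$, dominated convergence gives

$$\int e^{ax}u_2(x)\,d\nu(x)=e^{a^2}\int e^{ax}u_2(x+2a)\,d\nu(x).$$

Separating $G$ from Lebesgue measure and using (3.4),

$$c(1-e^{-a^2})\int e^{ax}u_2\,dx=\int e^{ax}\{u_2(x)-e^{a^2}u_2(x+2a)\}\,dG\le Ce^{a^2/2}.$$

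Thus $\int e^{ax}|u_2|\le Ce^{a^2/2}$, and so $\int_x^{x+1}|u_2|\le Ce^{-x^2/2}$ for $x\ge1$. All derivatives of $u_2$ are bounded, so interpolation gives $|u_2(x)|\le Ce^{-9x^2/20}$ for $x\ge0$.

The function $e^{w/4}u_2(\sqrt w)$ then has exponential type in the upper half-plane, is bounded on the real axis, and decays exponentially as $w\to+\infty$. Its logarithmic integral diverges, so it vanishes. This contradiction shows that $a_*:=\liminf\Phi(x)/x<\infty$.

Now suppose the proposition false. For $C_0>0$ and small $\epsilon>0$ put

$$\alpha(\epsilon)=\min_{0<x<1/\epsilon}\frac{\Phi(x)+C_0}{x(1-\epsilon x)},$$

with minimiser $x_0$. This is nondecreasing in $\epsilon$. It is at most $a_*+1$ for small $\epsilon$, and it is at least $\epsilon^{o(1)}$ by our supposition. Hence $\alpha(\epsilon/2)/\alpha(\epsilon)\to1$ along a sequence. That ratio is at most $(1-\epsilon x_0)/(1-\epsilon x_0/2)$, so $\epsilon x_0\to0$. A diagonal choice with $C_0\to\infty$ also makes $x_0\ge C_0/\alpha$ tend to infinity.

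The parabola $\alpha x(1-\epsilon x)-C_0$ lies below both $\Phi$ and $(a_*+1)x_+$. It touches $\Phi$ at $x_0$ with slope $a\sim\alpha$. Put $\omega^2=\Phi(x_0)$ and $\beta=\max(4\alpha\epsilon,\omega^{-3})$. Since $x_0^{1-o(1)}\le\omega^2\le\alpha x_0$, we have $\beta\omega^2=o(a^2)$. This contradicts Proposition 6.1(i). $\square$

The last proposition recovers the atoms from the behaviour of $u_2$ near a single point.

**Proposition 6.4.** *Suppose that $\omega^2=\Phi(x_0)\to\infty$, $d(x_0)\ge\omega^{5/2}$, and*

$$|u_2(x_0+x)|\le Ce^{-\omega^2+C|x|/\omega}\qquad(x\in\mathbb R).\tag{6.4}$$

*Put $h=2\pi/\omega$. The following hold along a subsequence.*

*(a) The functions $e^{\omega^2}u_2(x_0+\omega X)$ converge as distributions to a finite sum $\Gamma(X)=\sum_j\gamma_je^{-j\pi X}$, over integers $j$, with $\Gamma(0)>0$. The smallest and largest $j$ with $\gamma_j\ne0$ are odd.*

*(b) There is an atom $x_*=x_0+O(h)$ such that $e^{\omega^2}u_2(x_*+y/\omega)\to\Gamma(0)(1-\cos y)$ locally uniformly. For fixed $j\in\mathbb Z$, the $j$th atom from $x_*$ lies at $x_*+(j+o(1))h$ and has weight $(1+o(1))ch$.*

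*(c) If $\Gamma$ is a multiple of $e^{-k\pi X}$, there is a continuous curve $\sigma(t)=x_*+O(h)$, $0\le t\le2$, with*

$$\sigma(0)=x_*-h/8+o(h),\qquad \sigma(2)=x_*+(k/2-1/8)h+o(h).$$

*Along it, $u_t'>0$ for $0<t\le1$, and $u_t\ge e^{-2\omega^2}$ for $1\le t\le2$.*

*Proof.* Take $x_0=0$ and use (3.6) with $b=0$ and $\beta=\omega^{-2}$. Put

$$\tilde\nu=\eta\nu,\qquad v_t=e^{t\omega^2/2}\phi_t*\tilde\nu,\qquad W=v_T.$$

Then $|W(x)|\le Ce^{-x^2/(4\omega^2)}$ and $\hat W=e^{-\kappa(\xi^2-\omega^2)}\hat{\tilde\nu}$. Both transforms are $O(\omega)$. With $\zeta=\omega(|\xi|-\omega)$, it follows that

$$|\hat{\tilde\nu}(\xi)|\le C\omega e^{-\zeta_-},\qquad |\hat W(\xi)|\le C\omega e^{-\zeta_+}.\tag{6.5}$$

Bernstein's inequality gives $|W^{(j)}|\le C_j\omega^j$.

In the formula (3.6) for $W$, replace $u_2$ by $D/p$ times a smooth cutoff that is supported in the bin and equals one where $d\ge1$. By (3.3), this changes each Schwartz seminorm of $W$ by $O(e^{-\omega^{5/2}})$. We make this replacement and omit the resulting errors. Now $W\ge0$, and $W(\kappa x)$ has a double zero at every atom.

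**The lattice.** If $\psi$ is a Schwartz function with spectrum in $[-\frac12,\frac12]$, then (6.5) gives $\omega\int\psi(\omega(x-z))\,d\tilde\nu(x)\to0$ uniformly in $z$. Taking $\psi\ge0$ shows that $\eta G$ gives mass $O(h)$ to every interval of length $h$. Taking $\int\psi>0$, with $\psi\le0$ outside a compact set, produces an atom within $O(h)$ of the origin. Move the origin and the centre of $\eta$ to this atom, and call its weight $w$.

The function $2(1-\cos\omega x)/x^2$ has transform $2\pi(\omega-|\xi|)_+$. By (6.5), its integral against $\tilde\nu$ is $O(1/\omega)$. Let $\rho$ be this function times $\eta G$, with the atom at zero removed, and let $|\rho|$ be its total mass. Then

$$(ch-w)\omega^2=|\rho|+O(1/\omega).\tag{6.6}$$

Next let $Y=W/x^2\ge0$. The bounds on $W$ and its derivatives, together with $\Phi(x_0)=\omega^2$, give $\int Y\asymp\omega$. Integrating $\hat Y''=-\hat W$ from infinity gives

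$$|\hat Y|\le C\omega^{-1}(1+\zeta^2)e^{-\zeta_+}.$$

Hence $\int Y(\kappa x)\,d\tilde\nu=O(1/\omega)$. Since $Y(\kappa x)$ vanishes at all the other atoms, this and Poisson summation give

$$wY(0)=c\int Y+O(1/\omega)=ch\sum_{j\in\mathbb Z}Y(jh)+O(1/\omega).\tag{6.7}$$

In particular $Y(0)\asymp\omega^2$. Equations (6.6) and (6.7) bound $w-ch$ from opposite sides, and together they force

$$|\rho|+h\sum_{j\ne0}\frac{W(jh)}{(jh)^2}=O(1/\omega).\tag{6.8}$$

In the variable $y=\omega x$, any vague limit of $\omega G$ is thus carried by $2\pi\mathbb Z$. Its transform is 1-periodic and, by (6.5), equals $2\pi c\delta_0$ on $(-1,1)$. So the limit is $2\pi c\sum_j\delta_{2\pi j}$.

Any limit of $W(y/\omega)$ is bounded, has exponential type at most one, and has double zeros on $2\pi\mathbb Z$. By Liouville's theorem it equals $w_*(1-\cos y)$, and $w_*>0$ because $Y(0)\asymp\omega^2$. The convergence holds with two derivatives. Hence there is exactly one atom near each lattice point, and none elsewhere. This proves (b) once we show that $w_*=e^2\Gamma(0)$.

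**The intermediate times.** By Arzelà–Ascoli, $\omega^{-1}\hat{\tilde\nu}(\omega+\zeta/\omega)$ converges locally uniformly to a function $B$ with $|B(\zeta)|\le Ce^{-2\zeta_-}$. Define

$$\mathcal A(z)=\frac1{2\pi}\int B(\zeta)e^{i\zeta z}\,d\zeta\quad(0<\operatorname{Im}z<2),\qquad A(t)=\mathcal A(it).$$

Let $\chi$ be smooth and even, supported in $[-\frac12,\frac12]$, and equal to one on $[-\frac14,\frac14]$. The frequencies near $\pm\omega$ contribute $2\operatorname{Re}\{e^{iy}I(t,y)\}$ to $v_t(y/\omega)$, where

$$I(t,y)=\frac1{2\pi}\int\chi(\xi/\omega)\,e^{i\xi y/\omega-t(\omega\xi+\xi^2/2)}\,\hat{\tilde\nu}(\omega+\xi)\,d\xi.$$

We claim that, for large fixed $R$, replacing $\chi(\xi/\omega)$ by $\chi(\omega\xi/R)$ changes $I$ and $\partial_yI$ by $O(R^{-1/2})$, uniformly for $0\le t\le T$ and bounded $y$.

The change is a sum of integrals of $\hat{\tilde\nu}(\omega+\xi)$ and $\hat W(\omega-\xi)$ against multipliers $\mathsf m$. These are supported in $[R/(4\omega),\omega/2]$ and satisfy $|\mathsf m^{(j)}(\xi)|\le C\xi^{-j}$ for $j\le2$. On this range, the definition of $\rho$ and (6.5) give

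$$\hat{\tilde\nu}(\omega+\xi)=\hat\rho''(\xi)+O(\omega e^{-\omega\xi}).$$

Two integrations by parts and (6.8) bound the first integral by $C/R$.

For the second integral, Poisson summation and (6.5) give

$$\hat W(\xi-\omega)=h\sum_{j\ne0}\Big\{\frac{\xi}{\omega}W(jh)+\frac{i}{\omega}W'(jh)\Big\}e^{-ijh\xi}+O(\omega e^{-\omega\xi}).\tag{6.9}$$

Nonnegativity of $W$ implies $W^2+(W'/\omega)^2\le CW$. By Parseval's identity and (6.8), the Fourier series with coefficients $hW(jh)$ and $hW'(jh)/\omega$ have primitives of $L_2(0,\omega)$ norm $O(\omega^{-1/2})$. Both $\mathsf m$ and $\xi\mathsf m/\omega$ have derivatives of norm $O((\omega/R)^{1/2})$. One integration by parts proves the claim.

Letting $\omega\to\infty$ and then $R\to\infty$, we find that $A$ extends continuously to $[0,2]$, that $I(t,y)-A(t\wedge2)\to0$, and that $\partial_yI\to0$, all uniformly. The lattice limits give $A(0)=c$ and $A(2)=-w_*/2$.

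Express the remaining high frequencies through $\tilde\nu$ and the low ones through $W$. As Schwartz functions of $\xi/\omega$, their multipliers depend continuously on $t\omega^2\in(0,\infty]$ and on $(T-t)\omega^2\in[0,\infty]$, respectively. The lattice limits therefore give

$$v_t(y/\omega)=2\operatorname{Re}\{A(t\wedge2)e^{iy}\}+2c\sum_{j\ge2}e^{-(j^2-1)t\omega^2/2}\cos jy+w_*e^{-(T-t)\omega^2/2}+o(1).\tag{6.10}$$

This holds with one derivative in $y$, uniformly for bounded $y$ and $\tau_0\omega^{-2}\le t\le T$, for every fixed $\tau_0>0$.

**The envelope.** Let $\Gamma\ge0$ be a local weak-star limit of the functions in (a), and put

$$P(\tau)=\frac1{2\pi}\int e^{-2\zeta}B(\zeta)\overline{B(\zeta+2+\tau)}\,d\zeta .$$

By Parseval's identity, (6.5), and $\kappa\omega=\omega+2/\omega+o(1/\omega)$,

$$\frac1\omega\int e^{i\tau x/\omega}W(\kappa x)\,d\tilde\nu\to P(\tau)+\overline{P(-\tau)},\qquad \frac1{i\omega^2}\int e^{i\tau x/\omega}W'(\kappa x)\,d\tilde\nu\to P(\tau)-\overline{P(-\tau)}.$$

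The atoms contribute to neither integral. The second limit is therefore zero, by an integration by parts, and the first gives

$$P(\tau)=-\tfrac12ce^2\int e^{i\tau X-X^2}\Gamma(X)\,dX .$$

For $|\operatorname{Im}z|<1$ define

$$F_0(z)=\mathcal A(z+i)\overline{\mathcal A(\bar z+i)},\qquad F(z)=e^{z^2-1}F_0(z).$$

On the real axis $F_0\ge0$, and $\int F_0(X)e^{i\tau X}dX=e^{-\tau}P(\tau-2)$. The modulus of this transform is even, and $P\in L_2$. By the Paley–Wiener theorem, $F_0$ lies in the Hardy space $H^2$ of the strip, and

$$F(X\pm i)=-\tfrac c2\,\Gamma(X).$$

These boundary values are real, so reflection extends $F$ to an entire function of period $2i$. They are $O(e^{C|X|})$, and the Phragmén–Lindelöf principle extends this bound across the strip. Hence $F$ is a Laurent polynomial in $e^{-\pi z}$.

Letting $z\to i$ along the imaginary axis gives $e^2F(i)=A(2)\overline{A(0)}$, that is, $e^2\Gamma(0)=w_*$. Since $F\ge0$ on $\mathbb R$ and $F\le0$ on $\mathbb R+i$, its extreme exponents are odd. This proves (a) and (b).

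**The curve.** Under the hypothesis of (c),

$$A(1+t)\overline{A(1-t)}=\tfrac c2\Gamma(0)\,e^{1+t^2}e^{-ik\pi t}\qquad(|t|\le1).$$

So $A$ never vanishes, and its continuous argument runs from $0$ to $-k\pi$. Put $\sigma(t)=-\{\arg A(t)+\pi/4\}/\omega$.

For $t\ge\tau_0\omega^{-2}$, the required inequalities follow from (6.10) and (3.5). When $t\omega^2$ is bounded, we use the fact that the $2\pi$-periodic heat kernel has positive derivative on $(-\pi,0)$. For $t\le\tau_0\omega^{-2}$ with $\tau_0$ small, the atom at the origin dominates $u_t'(\sigma(t))$, by (b) and the local mass bounds. $\square$

## 7 Appendix B: proof of the main result

*Proof.* [Theorem 4.1] We work in one scaled bin $(0,L)$. Statements for its left half also hold, by reflection, for its right half.

**Control of $\Psi$ from below.** We first show that $u_2(x_0)\to0$ whenever $d(x_0)\to\infty$. Let $\chi$ be the tent function of height one, centre $x_0$ and half-width $R=d(x_0)/2$. By (3.4),

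$$\int u_1\;\phi_1*(\chi\nu)=\int\chi u_2\,d\nu\le o(1).$$

The function $\phi_1*(\chi\nu)-\chi u_1$ is $O(1/R)$ and has Gaussian decay away from the support of $\chi$. Lemma 3.1 gives $\int_0^Lu_1^2\le C$. By Cauchy–Schwarz, $\int\chi u_1^2\to0$, and so $u_2(x_0)\to0$.

Fix $\epsilon\in(0,1)$. Choose a smooth $\psi$ on $[0,L]$ with

$$(1-\epsilon)d\le\psi\le d,\qquad |\psi'|\le1-\epsilon/2,\qquad |\psi''|\le C_\epsilon/L.$$

Suppose that $\min_{[0,L]}(\Psi-\psi)\to-\infty$. The minimiser then has $d(x_0)\to\infty$ and $\Psi(x_0)\le d(x_0)$. It is thus a contact with $|K|\le1-\epsilon/2$, contrary to Corollary 6.2. Therefore

$$\Psi\ge(1-\epsilon)d-C_\epsilon\quad\text{on }[0,L].\tag{7.1}$$

**A first bound from above.** We claim that

$$\min_{x\in[y,2y]}\Psi(x)/x=O(1)\quad\text{whenever }y\to\infty,\ 2y\le L/2.\tag{7.2}$$

Suppose that the minimum tends to infinity. Pass to a limit at the edge $0$, and take $\gamma\in(2/3,1)$ as in Proposition 6.3. Fix $X_0$ with $\Psi(x)\ge x/2$ on $[X_0,L/2]$.

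For each fixed small $\epsilon$, the set

$$\mathcal S=\{x\in[X_0,2y]:\Phi(x)\le\epsilon x^\gamma\}$$

eventually contains a point that does not depend on $q$. So $k_0=\min_{\mathcal S}\Psi(x)/x$ stays bounded, and it is attained at some $X<y$. Considering points inside and outside $\mathcal S$ separately, we get $\Phi\ge\Phi(X)/2$ on $[X/2,2y]$. By (7.1), $X$ and $\Phi(X)$ are large when $\epsilon$ is small.

Let $K$ be an even integer in $[8k_0,8k_0+2]$, and minimise $\Psi(x)-Kx$ over $[X/2,2y]$. The value at $X$ is at most $-7KX/8$. Values on $[X/2,3X/4]$ are at least $-3KX/4$, and those on $[y,2y]$ are positive. So the minimiser $x_0$ lies in $[3X/4,y]$, and it is minimal within distance $x_0/3$.

With $\omega^2=\Phi(x_0)$,

$$\omega^3\le CKx_0\le Cx_0^{3\gamma/2},\qquad K\le C\Phi(X)^{3/2-1/\gamma}\le C\omega^{3-2/\gamma}.$$

Letting $\epsilon\to0$ along a diagonal sequence gives a contact, for any $\theta<\min(1/2,\,2/\gamma-2)$. Its slope is even, which contradicts Corollary 6.2. This proves (7.2).

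**Producing contacts.** Suppose that $y\to\infty$ and that $\Psi(x)\ge k_1x$ on $[y,(1+\epsilon)y]\subset(0,L/2]$. We show that for every $k_2\in(0,k_1)$, Proposition 6.4(c) applies at some point of $(0,y]$ with an odd $k\ge k_2$.

By (7.2) there is a constant $K_0>k_1$ such that, for each fixed small $e>0$, some $X\in[ey,2ey]$ has $\Psi(X)\le K_0X$. Choose a concave $\psi$ with $\psi(0)=0$ and $|\psi''|\le C/y$, whose slope is $8K_0$ up to $2ey$ and $k_2$ beyond $3ey$. For small $e$, we have $\psi(x)\le k_1x$ when $x\ge y$.

The minimum of $\Psi-\psi$ over $[0,(1+\epsilon)y]$ is at most $-7K_0X$. It is therefore attained at some $x_0\in[7X/8,y]$, where $\omega^3\asymp y$. Minimality gives (6.4) within a distance of order $\omega^3$, and $|u_2|\le1$ gives it beyond. With $k=\lim\psi'(x_0)$, minimality also gives $\Gamma(X)\le e^{-k\pi X}$ for all real $X$. By Proposition 6.4(a), $\Gamma$ is a multiple of $e^{-k\pi X}$ and $k$ is odd.

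Along the resulting curve, the number of atoms to the left of $\sigma(t)$ increases by $(k+1)/2$ between $t=0$ and $t=2$.

**Only $k=1$ is possible.** If $0$ is the left end of $\mathcal M$, let $J_t=(-\infty,\sigma(t))$. Otherwise, apply the reflected construction in the adjacent half-bin, with $k_1=3/4$ and $k_2=1/2$, as (7.1) permits. This gives a curve $\sigma^-$ and an odd $k^-\ge1$, and we let $J_t=(\sigma^-(t),\sigma(t))$.

If $J_0$ contains $j$ atoms, then $J_2$ contains $j+(k+1)/2$ in the first case and $j+(k+k^-)/2$ in the second.

For small $t$, the function $\phi_t*G$ has one mode near each atom and no others, so $\mathcal N(u_t';J_t)=j$. By (S), $f$ has at most $j$ modes in $J_1$. They cut $J_1$ into at most $j+1$ pieces. For small $\epsilon'>0$, count the intervals of $\{r<\epsilon'\}$ as in Proposition 4.2.

- In the first case, each piece contributes at most one interval.
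- In the second case, the edge may add one interval. However, the first piece contributes none to the left of the edge, because $r-\epsilon'$ is positive at $\sigma^-(1)$ and $f$ is increasing on that piece.

In both cases $\mathcal N(r-\epsilon';J_1)\le j+1$.

By (3.3) and Proposition 6.4(c), $\phi_{t-1}*r-\epsilon'$ is positive along the curves for $1\le t\le2$. A second application of (S) gives $\mathcal N(D-\epsilon';J_2)\le j+1$. By (3.2), $J_2$ therefore contains at most $j+1$ atoms. Hence $k=1$.

In particular, the hypothesis used to produce contacts cannot hold with $k_1>1$. So, for each fixed $\epsilon>0$,

$$\min_{x\in[y,(1+\epsilon)y]}\Psi(x)/x\to1\qquad\text{as }y\to\infty,\ (1+\epsilon)y\le L/2.\tag{7.3}$$

**A local bound on the number of atoms.** Let $z\to\infty$ with $z\le L/2$, and put $\omega_z=(3\pi z/2)^{1/3}$. Minimise $\Psi(x)+2|x-z|$ over $[0,L]$. By (7.1) and (7.3), the minimiser is $x_0=z+o(z)$ and has $\omega\sim\omega_z$. It satisfies (6.4).

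If $|x_0-z|/\omega\to\infty$, minimality gives $\Gamma(X)\le e^{2\pi X}$ for all $X$, or $\Gamma(X)\le e^{-2\pi X}$ for all $X$. Either contradicts Proposition 6.4(a). Thus $x_0=z+O(\omega_z)$.

We have $D(x_0)\ge e^{-2\omega_z^2}$ and $|D(x+iy)|\le Ce^{y^2/2}$. Jensen's formula therefore shows that

$$[z-\omega_z,z+\omega_z]\ \text{ contains }O(\omega_z^2)\text{ atoms}.\tag{7.4}$$

A bounded neighbourhood of the edge contains $O(1)$ atoms. This follows from Hurwitz's theorem, since no limit of $D$ vanishes identically, by Proposition 6.3 and (3.3).

**Spacings and weights.** Now let $z$ be an atom with $z/L$ in a compact subset of $(0,1/2)$. Minimise $\Psi(x)+2(z-x)_+$ over $[0,L/2]$. As before, the minimiser satisfies (6.4) and has $\omega\sim\omega_z$. Since the slopes $0$ and $2$ are both even, $x_0=z+O(\omega)$. Also $\Gamma(X)\le C\max(1,e^{-2\pi X})$, so $\Gamma$ is a positive multiple of $e^{-\pi X}$.

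Consider the continuous function

$$\mathsf H(x)=e^{\omega^2}\max_{|x'-x|\le h}|u_2(x')|,$$

which is at least one at $x_0$. Suppose that $\mathsf H(z)\to0$. Then $\mathsf H$ takes any small fixed value $e$ somewhere between $x_0$ and $z$. Condition (6.4) holds at the point $x'$ where that maximum is attained. Proposition 6.4(b), applied at $x'$, gives $e=2\Gamma(X')$, where $X'=\lim(x'-x_0)/\omega$. This is impossible for small $e$, since $X'$ lies in a fixed bounded set.

So $\mathsf H(z)$ is bounded below, and Proposition 6.4 applies at a point within $h$ of $z$. The gaps adjacent to $z$ are therefore $(1+o(1))2\pi/\omega_z$, and its weight is $(1+o(1))g$ times that length. The sequence $z$ was arbitrary, so in the original units this is (4.2).

**The count.** By (7.4), the atoms within $\epsilon L$ of an edge or of the midpoint number $O(\epsilon L^{4/3})$. Summing the spacings elsewhere and letting $\epsilon\to0$, the number of atoms in the bin is asymptotic to

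$$2\int_0^{L/2}\frac{1}{2\pi}\Big(\frac{3\pi z}{2}\Big)^{1/3}dz=\frac{3}{8\pi}\Big(\frac{3\pi}{4}\Big)^{1/3}L^{4/3}.$$

Substituting $L=|I_k|/\sqrt q$ and summing over the bins gives (4.1). $\square$
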